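\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm,enumitem}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Hc}{\mathcal H}
\newcommand{\drm}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
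\newcommand{\J}{\mathrm J}
\newcommand{\af}{\mathfrak a}
\newcommand{\zf}{\mathfrak z}
\newcommand{\UP}{U_{\rm P}}
\newcommand{\RA}{R_{\rm A}}
\title{Contractible volatility with adjustment costs: a hierarchy of limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chiusolo, Hubert, Possama\"i and Touzi showed that a principal who watches the output continuously can dictate its quadratic variation. We study whether this is the limit of a model with frictions, and what can replace it. In a Markovian, uniformly elliptic model, the principal receives $n$ observations with polynomially small errors, and the agent pays $n^{-1/\beta}$ per unit of variation of his action. Contracts are bounded, and recommended actions must be asymptotically optimal with vanishing adjustment costs. Suppose that the variance is affine in the action and satisfies a rank condition, and that the action set is strictly convex. For $2^{k+1}-1<\beta<2^{k+2}-2$, we prove that the limiting value is that of a principal who dictates the variance together with its first $k$ derivatives in the state. If the drift is affine and the cost convex in the action, this holds for $2^{k+1}-2<\beta<2^{k+2}-2$. This covers every exponent except $2,6,14,30,\dots$, and the value can jump at each of these. Without the affine structure, an arbitrarily small smooth perturbation of the volatility yields the first best for all large $\beta$, even with one output and any number of tasks.
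\end{abstract}

\section{Introduction}

In the continuous-time theory of moral hazard, which goes back to Holmstr\"om and Milgrom (1987) \cite{HM} and Sannikov (2008) \cite{San}, a principal (she) pays an agent (he) according to the path of an output $X$ that he privately controls. Cvitani\'c, Possama\"i and Touzi (2017, 2018) \cite{CPT17,CPT18} let the agent act on the volatility as well, and indexed the contract on the quadratic variation $[X]$. Chiusolo and Hubert \cite{CH} compared this problem with one in which the principal dictates $[X]$, and proved that the two agree under a duality assumption. Chiusolo, Hubert, Possama\"i and Touzi (2026) \cite{CHPT} removed that assumption by means of forcing contracts. The outcome is a simple rule. If $S(x,a)$ is the instantaneous variance in state $x$ under action $a$, the principal controls $S(X_t,a_t)$ for free, and moral hazard is confined to the actions sharing this value.

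The rule rests on two idealisations, one favouring each party. The principal needs infinitely many observations to read $[X]$. The agent may need infinitely many adjustments to hide from her: when the set $\{b:S(x,b)=S(x,a)\}$ moves with $x$, staying in it can require an action as rough as $X$. We weaken both idealisations at once. The principal observes $X$ at $n$ dates, the agent pays $\kappa$ per unit of total variation of his action, and $n=\kappa^{-\beta}\to\infty$. We find that the contractible-volatility problem of \cite{CH,CHPT} is the first member of a hierarchy of limits.

Our model is Markovian and uniformly elliptic, and observations carry an error of order $n^{-r}$, with $r\ge1$ as large as one likes. We consider uniformly bounded contracts and asymptotically optimal responses whose adjustment cost vanishes (Definition \ref{def:feasible}). In this setting we obtain the following results.

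$(i)$ \textbf{The hierarchy.} Let $V_k$ be the value of a frictionless principal who dictates $S$ and its first $k$ derivatives in $x$ at $(X_t,a_t)$. Thus $V_0$ is the contractible-volatility value. Assume that $S$ is affine in the action and satisfies a rank condition, and that the action set is strictly convex. Call the model \emph{convex} if, in addition, the drift is affine and the cost convex in the action. Theorem \ref{thm:main} gives the following limits.
\begin{center}
\begin{tabular}{l|ccccc}
limiting value & $V_0$ & $V_1$ & $V_2$ & $V_3$ & $V_k$\\ \hline
range of $\beta$, convex model & $(0,2)$ & $(2,6)$ & $(6,14)$ & $(14,30)$ & $(2^{k+1}-2,\,2^{k+2}-2)$\\
range of $\beta$, any drift and cost & $(1,2)$ & $(3,6)$ & $(7,14)$ & $(15,30)$ & $(2^{k+1}-1,\,2^{k+2}-2)$
\end{tabular}
\end{center}
In particular, the value of the forcing contracts of \cite{CHPT} is the limit for $1<\beta<2$, with or without a duality gap.

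$(ii)$ \textbf{Where the exponents come from.} Using $k$ nested regressions, the principal can detect a change in the $k$-th derivative when $\beta>2^{k+1}-2$. Using $k$ nested hedges, the agent can hide it when $\beta<2^{k+1}-2$. In both constructions each time scale is the square of the next one.

$(iii)$ \textbf{Every threshold is sharp.} For each $m\ge2$ we give a convex model with one output and $m$ tasks in which the first best can be approached if $\beta>2^m-2$, and cannot if $\beta<2^m-2$ (Proposition \ref{prop:sharp}).

$(iv)$ \textbf{First best for generic volatilities.} Take any model satisfying our regularity assumptions, affine or not, and perturb its variance within an explicit finite-dimensional family. For almost every small perturbation, the limit is the first best once $\beta$ is large (Theorem \ref{thm:FB}).

Continuous-time contracts were derived as limits of discrete ones by Hellwig and Schmidt (2002) \cite{HS}, Biais, Mariotti, Plantin and Rochet (2007) \cite{BMPR}, and Sadzik and Stacchetti (2015) \cite{SS}. It is known from \cite{SS}, and from Fudenberg and Levine (2007) \cite{FL}, that the limit depends on fine features of the signal. The recent preprint \cite{MR}, which covers controlled volatility, shows that some discrete approximations leave the principal with a lasting informational advantage. To our knowledge, the hierarchy $(V_k)$ and its thresholds are new.

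Several tools are borrowed. The first level of our estimator is a variant of the leverage-effect estimator of Wang and Mykland (2014) \cite{WM}. Extracting derivatives from repeated covariations is the idea behind Norris's lemma \cite{Nor}, and quadratic variation is used as an exact signal in filtering \cite{CKX}. The agent's strategy is a multi-scale relative of discrete delta and delta--gamma hedging \cite{Lel,GM}. Other sources are credited where they are used.

Section \ref{sec:model} presents the model. Section \ref{sec:main} states the results and derives the main theorem from three estimates, which are proved in Section \ref{sec:tools}. Section \ref{sec:examples} treats $(iii)$ and $(iv)$. Two lemmas on the frictionless problems are proved in the appendix.

{\footnotesize\textbf{Notations.} We write $\|\cdot\|$ for operator norms and $\|\cdot\|_\infty$ for uniform norms. The projection of $\R$ onto $[-M,M]$ is $\Pi_M$, and $d_M(y)\coloneqq|y-\Pi_My|$. The total variation of a c\`adl\`ag process $a$ on $[0,1]$ is $\TV(a)$; for other processes $\TV(a)\coloneqq+\infty$. Stochastic exponentials are denoted by $\mathcal E$. Constants $C$ may change from line to line and never depend on $n$. Along a sequence, we often omit the index $n$.\par}

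\section{Model and previous results}\label{sec:model}

\subsection{General framework}

The horizon is $1$, the output lies in $\R^d$, and actions lie in $A\subset\R^m$. The data are a drift $\mu$, a variance matrix $S$ and a cost $c$, all defined on $\R^d\times A$, a payoff $\UP:\R^d\times\R\to\R$, and a reservation utility $\RA$. The next assumption is always in force.

\begin{assumption}\label{ass:standing}
The set $A$ is compact and convex, with non-empty interior. The maps $\mu$, $c$ and $D_x^jS$, $j\ge0$, are bounded and Lipschitz-continuous on $\R^d\times A$. The matrix $S$ is symmetric and uniformly positive definite. The map $\UP$ is Lipschitz-continuous on $\R^d\times[-M,M]$ for every $M$.
\end{assumption}

Let $\sigma\coloneqq S^{1/2}$. A \emph{plan} consists of a filtered probability space satisfying the usual conditions, a $d$-dimensional Brownian motion $W$, and a progressively measurable $A$-valued process $a$. We denote it simply by $a$. Its output is the solution of
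\[
\drm X_t=\mu(X_t,a_t)\drm t+\sigma(X_t,a_t)\drm W_t,\quad X_0=x_0.
\]
Fix $\beta>0$ and $r\ge1$. For an integer $n\ge1$, put $h\coloneqq1/n$ and $\kappa\coloneqq n^{-1/\beta}$. The principal observes
\[
\widehat X_{ih}\coloneqq X_{ih}+h^r\zeta_i,\quad i\in\{0,\dots,n\},
\]
where the $\zeta_i$ are independent standard Gaussian vectors, independent of $\Fc_1$. We extend $\widehat X$ to $[0,1]$ by linear interpolation. A \emph{contract} is a bounded Borel function $\xi$ of these observations, expressed in units of the agent's utility. For instance, a risk-neutral principal facing an agent with utility function $U$ has $\UP(x,y)=x-U^{-1}(y)$. The criteria are
\[
J^n_{\rm A}(\xi,a)\coloneqq\E\bigg[\xi(\widehat X)-\int_0^1c(X_t,a_t)\drm t-\kappa\,\TV(a)\bigg],\qquad J^n_{\rm P}(\xi,a)\coloneqq\E\big[\UP\big(X_1,\xi(\widehat X)\big)\big],
\]
and $V^n_{\rm A}(\xi)$ is the supremum of $J^n_{\rm A}(\xi,\cdot)$ over all plans.

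\begin{definition}\label{def:feasible}
A sequence $(\xi_n,a^n)_{n\ge1}$ of contracts and recommended plans is \emph{feasible} if
\begin{enumerate}[label=$(\roman*)$,nosep]
\item $\sup_n\|\xi_n\|_\infty<\infty$;
\item $V^n_{\rm A}(\xi_n)-J^n_{\rm A}(\xi_n,a^n)\to0$;
\item $\liminf_nJ^n_{\rm A}(\xi_n,a^n)\ge\RA$;
\item $\kappa\,\E[\TV(a^n)]\to0$.
\end{enumerate}
We let $\overline V(\beta)$ and $\underline V(\beta)$ be the suprema over feasible sequences of $\limsup_nJ^n_{\rm P}(\xi_n,a^n)$ and $\liminf_nJ^n_{\rm P}(\xi_n,a^n)$.
\end{definition}

Condition $(iv)$ says that the friction is negligible along the recommended plan, as a frictionless limit presupposes. It puts no restriction on deviations. Conditions $(i)$ and $(iv)$ and the observation errors are all used in our upper bound, and we do not claim that this bound holds without them.

\subsection{Previous results}\label{ss:previous}

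Set $f(x,z,a)\coloneqq z\cdot\mu(x,a)-c(x,a)$. With continuous observation, $\kappa=0$ and weak uniqueness, \cite[Section 2.2.2 and Theorem 3.7]{CHPT} reduce the principal's problem to the following one. She chooses $y\ge\RA$, a sensitivity $Z$ and an action $a$, and pays the terminal value of
\begin{equation}\label{eq:Y}
Y_t=y+\int_0^tc(X_s,a_s)\drm s+\int_0^tZ_s\cdot\sigma(X_s,a_s)\drm W_s.
\end{equation}
The only incentive constraint is that $a_t$ maximises $f(X_t,Z_t,\cdot)$ among the actions $b$ with $S(X_t,b)=S(X_t,a_t)$. This reduction motivates the definitions below, but our proofs do not rely on it.

\section{The hierarchy of limit problems}\label{sec:main}

\subsection{Deriving the limit problems}

For $k\ge0$, let $\J_kS\coloneqq(D^j_xS)_{0\le j\le k}$, and define
\begin{gather*}
B_k(x,a)\coloneqq\{b\in A:\J_kS(x,b)=\J_kS(x,a)\},\\
F_k(x,z,a)\coloneqq\max_{b\in B_k(x,a)}f(x,z,b),\qquad\Delta_k\coloneqq F_k-f\ge0.
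\end{gather*}
The function $F_0$ is the constrained Hamiltonian of \cite{CHPT}, evaluated at the variance $S(x,a)$.

\begin{definition}
The value $V_k$ is the supremum of $\E[\UP(X_1,Y_1)]$ over plans $a$, constants $y\ge\RA$ and square-integrable progressively measurable $Z$, such that the process \eqref{eq:Y} is bounded and $\Delta_k(X_t,Z_t,a_t)=0$, $\drm t\otimes\P$--a.e. The first-best value $V_{\rm FB}$ is the same supremum without the last constraint.
\end{definition}

Clearly $V_0\le V_1\le\dots\le V_{\rm FB}$. The proof of Lemma \ref{lem:equal} shows that processes adapted to $X$ suffice. Hence $V_0$ is the value of Section \ref{ss:previous} over bounded contracts.

To see why derivatives should be contractible, let $g_0\coloneqq S$, and let $g_{j+1}$ be the array of the vectors $S\nabla_x\varphi$, where $\varphi$ runs over the scalar entries of $g_j$. If $a$ has finite variation, then $g_{j+1}(X_t,a_t)$ is the density of the covariation of $g_j(X,a)$ with $X$. By induction, for $j\ge1$,
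\begin{equation}\label{eq:triangular}
g_j=T_j(S)D^j_xS+p_j(\J_{j-1}S),
\end{equation}
where $p_j$ is a polynomial and $T_j(S)$ is the invertible linear map applying $S$ to each of the $j$ differentiation indices. Therefore $(g_0,\dots,g_k)$ and $\J_kS$ are Lipschitz functions of each other. The question is how many of the $g_j$ can be recovered from $n$ observations when $\TV(a)$ may be of order $1/\kappa$.

\subsection{Main results}

\begin{assumption}\label{ass:affine}
\begin{enumerate}[label=$(\roman*)$,nosep]
\item $S(x,a)=\Psi(x)+\Phi(x)a$, where $\Phi(x)$ is linear.
\item The open segment between any two distinct points of $A$ lies in the interior of $A$.
\item Let $\Phi_k(x)v\coloneqq(D^j_x[\Phi(x)v])_{0\le j\le k}$, and let $P_k(x)$ be the orthogonal projection of $\R^m$ onto $\ker\Phi_k(x)$. For every $k$ there is $C_k$ such that $|v-P_k(x)v|\le C_k|\Phi_k(x)v|$ for all $x$ and $v$.
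\end{enumerate}
\end{assumption}

Part $(iii)$ is a uniform constant-rank condition: the non-zero singular values of $\Phi_k(x)$ stay away from $0$. Under Assumption \ref{ass:affine}, we call the model \emph{convex} if $\mu$ is affine and $c$ is convex in $a$. Put
\[
\beta_k\coloneqq2^{k+1}-2,\quad k\ge0.
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:standing} and \ref{ass:affine} hold, and let $k\ge0$.
\begin{enumerate}[label=$(\roman*)$,nosep]
\item If $\beta>\beta_k+1$, or if $\beta>\beta_k$ and the model is convex, then $\underline V(\beta)\ge V_k$.
\item If $\beta<\beta_{k+1}$, then $\overline V(\beta)\le V_k$.
\end{enumerate}
Consequently $\underline V(\beta)=\overline V(\beta)=V_k$ on $(\beta_k+1,\beta_{k+1})$, and on all of $(\beta_k,\beta_{k+1})$ for convex models.
\end{theorem}

\begin{theorem}\label{thm:FB}
Let only Assumption \ref{ass:standing} hold.
\begin{enumerate}[label=$(\roman*)$,nosep]
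\item If $\J_kS(x,\cdot)$ is injective on $A$ for every $x$, and $\beta>\beta_k+1$, then $\underline V(\beta)=\overline V(\beta)=V_{\rm FB}$.
\item Let $k=d+2m$. There is a smooth $\phi:\R^d\to\R^{k+1}$, bounded with all its derivatives, such that the variance $S(x,a)+(a^\top\Theta\phi(x))\mathrm I_d$ has this injectivity property for Lebesgue-almost every $\Theta\in\R^{m\times(k+1)}$. For small $\Theta$ it also satisfies Assumption \ref{ass:standing}.
\end{enumerate}
\end{theorem}

If $\Phi$ is constant, all the $V_k$ coincide, and Theorem \ref{thm:main} shows that the contractible-volatility value is the limit for every $\beta>1$. We do not identify the limit at the thresholds. For non-convex models we also leave open the windows $\beta_k\le\beta\le\beta_k+1$. There the theorem only places the values between $V_{k-1}$ and $V_k$, or below $V_0$ when $k=0$.

The proof rests on three estimates. The first describes what the principal can measure, and does not need Assumption \ref{ass:affine}.

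\begin{proposition}[Detection]\label{prop:detect}
There are Borel functions $\widehat G^k_t$ and $\widehat g^{\,k}_t$ of time and of the observations with the following property. Along every sequence of plans $b^n$ with $\sup_n\kappa\E[\TV(b^n)]<\infty$, in probability,
\begin{align*}
\sup_{t\le1}\bigg|\widehat G^k_t-\int_0^tg_k(X_s,b_s)\drm s\bigg|&\longrightarrow0,\quad\text{if }\beta>\beta_k,\\
\int_0^1\big|\widehat g^{\,k}_t-g_k(X_t,b_t)\big|\drm t&\longrightarrow0,\quad\text{if }\beta>\beta_k+1.
\end{align*}
\end{proposition}

The second says that the agent can follow $\ker\Phi_k(X_t)$ cheaply, while changing the variance by less than $n^{-1/2}$.

\begin{proposition}[Hedging]\label{prop:hedge}
Let Assumption \ref{ass:affine} hold and $\beta<\beta_{k+1}$. There is $\eps_0>0$ such that, along every sequence of plans, one can find adapted c\`adl\`ag $m\times m$ matrix processes $Q$ with $\|Q_t\|\le1$ and
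\[
\kappa\,\TV(Q)+\sup_{t\le1}\|Q_t-P_k(X_t)\|+n^{1/2+\eps_0}\sup_{t\le1}\|\Phi(X_t)Q_t\|\longrightarrow0\quad\text{in probability}.
\]
\end{proposition}

The third says that such a change of variance can be treated as a pure change of drift.

\begin{proposition}[Concealment]\label{prop:conceal}
Let $(\xi_n)$ be uniformly bounded contracts, and $(a^n)$ plans with outputs $X$. On the same spaces, let $b^n$ be adapted c\`adl\`ag $A$-valued processes such that $\kappa\TV(b^n)\to0$ in probability and $|S(X_t,b_t)-S(X_t,a_t)|\le n^{-1/2-\eps_0}$ for all $t$, where $\eps_0>0$. Then
\[
V^n_{\rm A}(\xi_n)\ge\E\bigg[L_1\bigg(\xi_n(\widehat X)-\int_0^1c(X_t,b_t)\drm t\bigg)\bigg]-o(1),
\]
where $L\coloneqq\mathcal E(\int_0^\cdot\theta_t\cdot\drm W_t)$ and $\theta_t\coloneqq\sigma(X_t,a_t)^{-1}(\mu(X_t,b_t)-\mu(X_t,a_t))$.
\end{proposition}

\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection{Elementary contracts}\label{sss:elementary}

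We start with the geometry of the sets $B_k$. Let $\ell_A\coloneqq1+\operatorname{diam}A$.

\begin{lemma}\label{lem:geometry}
Under Assumption \ref{ass:affine}, $P_k$ is Lipschitz-continuous. For each $\gamma\in(0,1)$ there is $\varrho_\gamma>0$ such that, whenever $b\in B_k(x,a)$, the vector
\[
v\coloneqq(1-\gamma/\ell_A)(b-a)\mathbf 1_{\{|b-a|>\gamma\}}\in\ker\Phi_k(x)
\]
satisfies $|a+v-b|\le\gamma$, and either $v=0$ or the closed ball of radius $\varrho_\gamma$ around $a+v$ lies in $A$. Moreover, for some bounded modulus of continuity $\omega$,
\begin{equation}\label{eq:modulus}
|\Delta_k(x,z,a)-\Delta_k(x',z',a')|\le(1+|z|)\,\omega(|x-x'|+|a-a'|)+C|z-z'|.
\end{equation}
\end{lemma}

\begin{proof}
Write $P=P_k(x)$ and $P'=P_k(x')$. Assumption \ref{ass:affine}$(iii)$ gives $\|(\mathrm I-P')P\|\le C|x-x'|$, and likewise with $P$ and $P'$ exchanged. The first claim follows from $P-P'=(\mathrm I-P')P-P'(\mathrm I-P)$. The points $a+(1-\gamma/\ell_A)(b-a)$, with $a,b\in A$ and $|b-a|\ge\gamma$, form a compact subset of the interior of $A$. This provides $\varrho_\gamma$. If $|x-x'|+|a-a'|$ is small in terms of $\gamma$, then $a'+P'v$ belongs to $B_k(x',a')$ and is within $2\gamma$ of $b$. So $B_k$ is uniformly continuous for the Hausdorff distance, which implies \eqref{eq:modulus}.
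\end{proof}

The rest of Section \ref{sss:elementary} uses only Assumption \ref{ass:standing} and \eqref{eq:modulus}.

An \emph{elementary triple} $(y,\af,\zf)$ consists of $y\ge\RA$ and two functionals $\af_t(x)\in A$ and $\zf_t(x)\in\R^d$ of a continuous path $x$. We require that on each interval of some finite partition of $[0,1]$ they are constant in $t$, and equal to bounded Lipschitz functions of finitely many values of $x$ up to the left endpoint. The equation for $X$ with feedback $a=\af(X)$ has a unique strong solution, which defines the \emph{obedient plan}. The functionals
\[
\Yc_t(x)\coloneqq y+\int_0^t\zf_s\cdot\drm x_s-\int_0^tf(x_s,\zf_s,\af_s)\drm s,\qquad\Dc_t(x)\coloneqq\int_0^t\Delta_k(x_s,\zf_s,\af_s)\drm s
\]
are continuous for the uniform norm, since the first integral is a finite sum. Under any plan $b$,
\begin{equation}\label{eq:martingale}
\Yc_t(X)-\int_0^tc(X_s,b_s)\drm s-\int_0^t\big(f(X_s,\zf_s,b_s)-f(X_s,\zf_s,\af_s)\big)\drm s\quad\text{is a martingale starting from }y.
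\end{equation}
Fix $M>0$, and set $M_1\coloneqq M+\|c\|_\infty+1$ and $M_2\coloneqq M_1+\|c\|_\infty+1$. Under the obedient plan, call $\E[\UP(X_1,\Pi_M\Yc_1(X))]$ the \emph{payoff} of the triple, and $\E[d_M(\Yc_1(X))+\Dc_1(X)]$ its \emph{defect}. Define
\[
\widetilde V_k(M)\coloneqq\lim_{\eps\downarrow0}\sup\{\text{payoffs of elementary triples with defect at most }\eps\}\in[-\infty,\infty).
\]
With a triple of defect at most $\eps<1$ we associate an open set of paths and a payment,
\[
\Oc\coloneqq\big\{x:\|\Yc(x)\|_\infty<M_1,\ \Dc_1(x)<\sqrt\eps\big\},\qquad\xi^\eps\coloneqq\Yc_1\mathbf 1_{\Oc}-M_2\mathbf 1_{\Oc^c}.
\]
Under the obedient plan, if $|\Yc|\ge M_1$ at a stopping time, the conditional expectation of $d_M(\Yc_1)$ is at least $1$, by \eqref{eq:martingale} and Jensen's inequality. Hence $|y|<M_1$ and $\P[X\notin\Oc]\le\eps+\sqrt\eps$. It follows that
\begin{equation}\label{eq:ideal}
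\E\big[|\xi^\eps(X)-\Yc_1(X)|+|\xi^\eps(X)-\Pi_M\Yc_1(X)|\big]\le C\sqrt\eps,
\end{equation}
where $C$ depends only on $M$ and the model.

The next two lemmas are proved in the appendix. They involve the operator
\[
\Lc^{a,z}u\coloneqq u_t+\mu\cdot u_x+c\,u_y+\tfrac12{\rm Tr}[Su_{xx}]+z\cdot Su_{xy}+\tfrac12(z\cdot Sz)u_{yy},
\]
whose coefficients are evaluated at $(x,a)$.

\begin{lemma}\label{lem:smooth}
For each real $w>\widetilde V_k(M)$, there are $\Lambda>0$ and a smooth function $u$ on $[0,1]\times\R^d\times[-M_1,M_1]$, concave in $y$ and with bounded derivatives of every positive order, such that
\[
u(0,x_0,y)\le w\ \text{ for }y\ge\RA,\qquad u(1,x,y)\ge\UP(x,y)\ \text{ for }|y|\le M,\qquad\Lc^{a,z}u\le\Lambda\Delta_k(x,z,a)\ \text{ for all }(a,z).
\]
\end{lemma}

\begin{lemma}\label{lem:equal}
We have $V_k=\sup_{M>0}\widetilde V_k(M)$.
\end{lemma}

Lemma \ref{lem:smooth} is used as follows. Take a plan $a$ and a random payment $\chi$ with $|\chi|\le M$, and let $Y_t\coloneqq\E[\chi-\int_t^1c(X_s,a_s)\drm s\,|\,\Fc_t]$. The Kunita--Watanabe decomposition gives
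\begin{equation}\label{eq:KW}
\drm Y_t=c(X_t,a_t)\drm t+Z_t\cdot\sigma(X_t,a_t)\drm W_t+\drm O_t,\qquad\E\int_0^1|Z_t|^2\drm t\le C,
\end{equation}
with $O$ a martingale orthogonal to $W$. Since $u$ is concave in $y$, the second-order and jump terms that $O$ contributes to It\^o's formula are non-positive. Using also Jensen's inequality at times $0$ and $1$, we get
\begin{equation}\label{eq:verification}
\E[\UP(X_1,\chi)]\le u(0,x_0,\E[Y_0])+\E\int_0^1\Lc^{a_t,Z_t}u(t,X_t,Y_t)\drm t.
\end{equation}

\subsubsection{The lower bound}\label{sss:lower}

By Lemma \ref{lem:equal}, it suffices to prove $\underline V(\beta)\ge\widetilde V_k(M)$ when the latter is finite. Fix an elementary triple with defect at most $\eps<1$. We add to $\xi^\eps$ a statistical version of the forcing term of \cite{CHPT}.

\emph{Step 1: the test.} For a path $x$ and a measurable $b:[0,1]\to A$, let $e^j_t\coloneqq g_j(x_t,b_t)-g_j(x_t,\af_t(x))$ and
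\[
\Tc(x,b)\coloneqq\sum_{j<k}\int_0^1|e^j_t|\drm t+
\begin{cases}\int_0^1|e^k_t|\drm t,&\text{if }\beta>\beta_k+1,\\[2pt]\sup_{t\le1}\big|\int_0^te^k_s\drm s\big|,&\text{otherwise.}\end{cases}
\]
In the second case the model is convex, by hypothesis. Proposition \ref{prop:detect} provides a function $\Tc_n$ of the observations such that $\Tc_n-\Tc(X,b^n)\to0$ in probability whenever $\kappa\E[\TV(b^n)]$ is bounded. As the coefficients are bounded, there is a compact set of paths $\Kc$ with $\P[X\in\Kc]\ge1-\eps$ under every plan. We claim that for some $\eta>0$,
\begin{equation}\label{eq:claim}
x\in\Kc\ \text{ and }\ \Tc(x,b)\le2\eta\quad\Longrightarrow\quad\sup_{t\le1}\int_0^t\big(f(x_s,\zf_s,b_s)-F_k(x_s,\zf_s,\af_s)\big)\drm s<\sqrt\eps.
\end{equation}
Otherwise there are $(x^i,b^i,t_i)$ with $\Tc(x^i,b^i)\to0$ for which the integral is at least $\sqrt\eps$. By compactness and continuity, we may replace $(x^i,t_i)$ by a limit point $(x,t)$ and keep a lower bound of $\sqrt\eps/2$.

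In the first case, a subsequence of $\J_kS(x_s,b^i_s)$ converges to $\J_kS(x_s,\af_s)$ for almost every $s$. All limit points of $b^i_s$ then lie in $B_k(x_s,\af_s)$, and Fatou's lemma gives a contradiction.

In the second case, we may assume that $b^i$ converges weakly in $\mathbb L^2$ to an $A$-valued $b$. We have $e^j\to0$ strongly for $j<k$, and $e^k\to0$ weakly. By \eqref{eq:triangular}, $\J_kS(x,b^i)\to\J_kS(x,\af)$ weakly. Since $\J_kS$ is affine in the action, $b_s\in B_k(x_s,\af_s)$ for almost every $s$. Since $f$ is concave in the action, its integral is weakly upper semi-continuous. This is again a contradiction, and \eqref{eq:claim} is proved.

We offer the contract
\[
\xi_n\coloneqq\xi^\eps(\widehat X)\mathbf 1_{\{\Tc_n\le\eta\}}-M_2\mathbf 1_{\{\Tc_n>\eta\}}.
\]

\emph{Step 2: obedience.} Under the obedient plan, $\TV(a)$ is bounded independently of $n$, and $\Tc(X,a)=0$. As $\Oc$ is open, $\xi_n\to\xi^\eps(X)$ in probability on $\{X\in\Oc\}$. By \eqref{eq:martingale} and \eqref{eq:ideal}, up to errors of at most $C\sqrt\eps+o(1)$, the agent receives $y$ and the principal receives the payoff of the triple.

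\emph{Step 3: deviations.} A plan with $\kappa\E[\TV(b)]>2M_2+2\|c\|_\infty$ does worse than a constant plan. So consider plans $b^n$ with $\kappa\E[\TV(b^n)]$ bounded. Let $\tau$ be the first time at which
\[
|\Yc_t(X)|\ge M_1+1\quad\text{or}\quad\int_0^t\big(f(X_s,\zf_s,b_s)-f(X_s,\zf_s,\af_s)\big)\drm s\ge3\sqrt\eps,
\]
with $\tau=\infty$ if there is none. With probability at least $1-\eps-o(1)$,
\[
X\in\Kc,\qquad|\Tc_n-\Tc(X,b)|\le\eta,\qquad\|\Yc(\widehat X)-\Yc(X)\|_\infty+|\Dc_1(\widehat X)-\Dc_1(X)|<\sqrt\eps.
\]
Work on this event. If $\widehat X\in\Oc$ and $\Tc_n\le\eta$, then $\tau=\infty$ by \eqref{eq:claim}, and $\xi_n\le\Yc_1(X)+\sqrt\eps$. Otherwise $\xi_n=-M_2\le\Yc_{\tau\wedge1}(X)-\|c\|_\infty$. In both cases
\[
\xi_n-\int_0^1c(X_s,b_s)\drm s\le\Yc_{\tau\wedge1}(X)-\int_0^{\tau\wedge1}c(X_s,b_s)\drm s+\sqrt\eps.
\]
Off this event, both sides are still bounded by a constant depending only on $M$ and the model. Optional stopping in \eqref{eq:martingale} thus yields $\limsup_nV^n_{\rm A}(\xi_n)\le y+C\sqrt\eps$.

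Neither $C$ nor the bound $M_2$ on the contracts depends on the triple. Take triples whose defects tend to $0$ and whose payoffs tend to $\widetilde V_k(M)$. Running through them slowly enough as $n\to\infty$ gives a feasible sequence, which proves $(i)$.\qed

\subsubsection{The upper bound}

Let $(\xi_n,a^n)$ be feasible with $\|\xi_n\|_\infty\le M$. The argument applies equally along a subsequence. Fix $w>\widetilde V_k(M)$, take $(u,\Lambda)$ from Lemma \ref{lem:smooth}, and define $(Y,Z)$ by \eqref{eq:KW} with $\chi=\xi_n(\widehat X)$. Write $\mathbf E$ for integration against $\P\otimes\drm t$. By \eqref{eq:verification}, the participation constraint and Lemma \ref{lem:equal}, it suffices to prove
\begin{equation}\label{eq:goal}
\limsup_{n\to\infty}\mathbf E\big[\Lc^{a_t,Z_t}u(t,X_t,Y_t)\big]\le0.
\end{equation}
The process $Z$ may oscillate too fast for the agent to react to it, so we first average it.

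\emph{Step 1: averaging.} Fix $\gamma\in(0,1)$ and $\delta>0$, and put $\eta\coloneqq\gamma\wedge(\varrho_\gamma/4)$, $\bar t\coloneqq\delta\lfloor t/\delta\rfloor$ and $\bar X_t\coloneqq X_{\bar t}$. Choose a finite $\eta$-net of $A$. Let $\bar a$ start at a point of the net nearest to $a_0$, and reset it to a point nearest to $a_t$ whenever its distance to $a_t$ exceeds $2\eta$. Then $|a-\bar a|\le2\eta$, and $\bar a$ has at most $\TV(a)/\eta$ jumps.

Let $\Hc$ be the $\sigma$-field on the product space generated by $\bar a$ and the sets $E\times[j\delta,(j+1)\delta)$, $E\in\Fc_{j\delta}$. Set
\[
\bar Z\coloneqq\mathbf E[Z\,|\,\Hc],\qquad\bar\Delta\coloneqq\Delta_k(\bar X,\bar Z,\bar a).
\]
The process $\bar Z$ has an adapted version which changes only at multiples of $\delta$ and at jumps of $\bar a$. Take a Borel selection of maximisers of $f(\bar X,\bar Z,\cdot)$ on $B_k(\bar X,\bar a)$, and let $v$ be the associated vector of Lemma \ref{lem:geometry}. Then $v$ is $\Hc$-measurable, and
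\begin{equation}\label{eq:gain}
f(\bar X,\bar Z,\bar a+v)-f(\bar X,\bar Z,\bar a)\ge\bar\Delta-C\gamma(1+|\bar Z|),\qquad\TV(v)\le C\big(1/\delta+\TV(a)/\eta\big).
\end{equation}

\emph{Step 2: a hidden deviation.} Take $Q$ from Proposition \ref{prop:hedge}. Let $\tau$ be the first time at which
\[
\ell_A\|\Phi(X_t)Q_t\|>n^{-1/2-\eps_0}\quad\text{or}\quad\ell_A\|Q_t-P_k(\bar X_t)\|>\varrho_\gamma/2,
\]
and define $b_t\coloneqq a_t+Q_tv_t\mathbf 1_{\{t<\tau\}}$. For $t<\tau$ we have $|b_t-\bar a_t-v_t|\le\varrho_\gamma$, and $b_t=a_t$ if $v_t=0$. Hence $b$ is $A$-valued. By \eqref{eq:gain} and Definition \ref{def:feasible}$(iv)$, $\kappa\TV(b)\to0$ in probability. So Proposition \ref{prop:conceal} applies. By \eqref{eq:KW}, the expectation appearing there equals $\E[Y_0]+\mathbf E[L_t(f(X,Z,b)-f(X,Z,a))]$. Since $V^n_{\rm A}(\xi_n)\le\E[Y_0]+o(1)$, we obtain
\begin{equation}\label{eq:IC}
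\limsup_{n\to\infty}\mathbf E\big[L_t\big(f(X,Z,b)-f(X,Z,a)\big)\big]\le0.
\end{equation}
Write $\bar o(1)$ for terms that vanish when $n\to\infty$ and then $\delta\to0$, with $\gamma$ fixed. Proposition \ref{prop:hedge} and the Lipschitz continuity of $P_k$ give $\P[\tau\le1]=\bar o(1)$ and $\mathbf E[|b-a-v|^4]=\bar o(1)$. As $\theta$ is uniformly bounded, so is each moment of $L$ and $1/L$, and $\mathbf E[|L_t-L_{\bar t}|^2]\le C\delta$.

By H\"older's inequality, we may therefore replace $(L_t,X,a,b)$ by $(L_{\bar t},\bar X,\bar a,\bar a+v)$ in \eqref{eq:IC}, with an error of at most $C\gamma+\bar o(1)$. These four processes are $\Hc$-measurable and $f$ is affine in $z$, so we may then replace $Z$ by $\bar Z$. With \eqref{eq:gain}, this gives $\mathbf E[L_{\bar t}\bar\Delta]\le C\gamma+\bar o(1)$. Finally,
\[
\mathbf E[\bar\Delta]^2\le\mathbf E[L_{\bar t}\bar\Delta]\,\mathbf E[\bar\Delta/L_{\bar t}]\le C\,\mathbf E[L_{\bar t}\bar\Delta].
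\]
By \eqref{eq:modulus}, we conclude that
\begin{equation}\label{eq:defect}
\lim_{\gamma\to0}\limsup_{\delta\to0}\limsup_{n\to\infty}\mathbf E\big[\Delta_k(X,\bar Z,a)\big]=0.
\end{equation}

\emph{Step 3: conclusion.} Constants may now depend on $u$. Fix $K\ge1$. Since $u_{yy}\le0$, we have $\Lc^{a,Z}u\le C(1+|Z|)$, so the set $\{|\bar Z|>K\}$ contributes at most $C/K$ to \eqref{eq:goal}. On its complement, concavity in $z$ gives
\[
\Lc^{a,Z}u\le\Lambda\Delta_k(X,\bar Z,a)+(Z-\bar Z)\cdot S(X,a)\big(u_{xy}+u_{yy}\bar Z\big).
\]
If $(t,X_t,Y_t,a_t)$ is replaced by $(\bar t,X_{\bar t},Y_{\bar t},\bar a_t)$, the last term has zero integral over $\{|\bar Z|\le K\}\in\Hc$. Orthogonality of martingale increments gives $\mathbf E[|X_t-X_{\bar t}|^2+|Y_t-Y_{\bar t}|^2]\le C\delta$, so this replacement costs at most $CK(\gamma+\sqrt\delta)$. Let $n\to\infty$, $\delta\to0$, $\gamma\to0$ and $K\to\infty$, in this order. By \eqref{eq:defect} we get \eqref{eq:goal}, which proves $(ii)$.\qed

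\section{Detecting and hiding deviations}\label{sec:tools}

For non-negative random variables $U_n$ and numbers $u_n$, write $U_n\prec u_n$ if $\P[U_n>n^\eps u_n]\to0$ for every $\eps>0$. If polynomially many variables all have $\mathbb L^p$ norm at most $C_pu_n$ for every $p$, their maximum is $\prec u_n$. In particular, along any sequence of plans,
\begin{equation}\label{eq:osc}
\sup_{|t-s|\le\tau}|X_t-X_s|\prec\sqrt\tau,\quad\text{whenever }n^{-C}\le\tau\le1.
\end{equation}

\subsection{Nested regressions}

\begin{proof}[Proof of Proposition \ref{prop:detect}]
By Markov's inequality, $\TV(b)\prec1/\kappa$. For a small $\eps_1>0$, put
\[
\lambda\coloneqq\kappa^{1+\eps_1},\qquad s_j\coloneqq\lambda^{2^{k-j}}\ \ (0\le j\le k),\qquad\nu\coloneqq1\vee\frac{\sqrt h}{s_0}=1\vee\kappa^{\beta/2-2^k(1+\eps_1)}.
\]
Thus $s_{j-1}=s_j^2$. As $\beta>\beta_k$, we can choose $\eps_1$ so that $\nu\le1/\kappa$, and so that $h\le s_1^2$ if $k\ge1$. When $\beta>\beta_k+1$, we also arrange that $\nu\le\kappa^{-1/2}$ and $h\le\lambda$.

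\emph{Step 1: the estimator.} The cells of level $0$ are the sampling intervals. For $j\ge1$, group consecutive cells of level $j-1$ into cells $I=I^-\cup I^0\cup I^+$ of level $j$. The three successive parts are unions of cells of level $j-1$, and have the same length $\tau_j$, comparable to $s_j^2$. An incomplete last cell is discarded. Write $X(I)$ for the increment of $X$ over $I$, and similarly for other processes. Define
\[
\mathsf G_0(I)\coloneqq\widehat X(I)\otimes\widehat X(I),\qquad\mathsf G_j(I)\coloneqq\frac3{\tau_j}\big(\mathsf G_{j-1}(I^+)-\mathsf G_{j-1}(I^-)\big)\otimes\widehat X(I^0),
\]
where quantities indexed by cells are extended additively to unions of cells. We claim that for cells of level $j$,
\begin{equation}\label{eq:decomp}
\begin{gathered}
\mathsf G_j(I)=\int_Ig_j(X_t,b_t)\drm t+N_j(I)+R_j(I),\\
\|N_j(I)\|_{\mathbb L^p}\le C_p\,\nu s_j\sqrt{|I|}\ \text{ for all }p,\qquad\sum_I|R_j(I)|\prec\frac{s_j}\kappa.
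\end{gathered}
\end{equation}
Here $N_j(I)$ is measurable at the right endpoint of $I$, and has zero conditional mean at its left endpoint. By Burkholder's inequality, the moment bound then extends to unions of consecutive cells.

\emph{Step 2: proof of \eqref{eq:decomp}.} Let $X^c$ be the martingale part of $X$. For $j=0$, take $N_0(I)\coloneqq X^c(I)\otimes X^c(I)-\int_IS\,\drm t$, whose norms are $O(h)$. Since $r\ge1$, we have $\max_I|\widehat X(I)-X^c(I)|\prec h$, and so $\sum_I|R_0(I)|\prec\sqrt h$. This suffices because $\sqrt h\le\nu s_0\le s_0/\kappa$.

Now let $j\ge1$ and $\tau\coloneqq\tau_j$, which is comparable to $s_{j-1}$. Fix a scalar entry $\varphi$ of $g_{j-1}$, and consider the corresponding entries of $\mathsf G_{j-1}$ and $N_{j-1}$. For a cell $I$ of level $j$ with left endpoint $s$, put
\[
q_I\coloneqq\nabla_x\varphi(X_s,b_s),\qquad U_I\coloneqq\frac1\tau\bigg(\int_{I^+}X^c_t\drm t-\int_{I^-}X^c_t\drm t\bigg),\qquad H_I\coloneqq q_I\cdot U_I+\frac{N_{j-1}(I^+)-N_{j-1}(I^-)}\tau.
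\]
Then $\|H_I\|_{\mathbb L^p}\le C_p\nu\sqrt\tau$. For $t\in I$, Taylor's formula gives
\[
\big|\varphi(X_t,b_t)-\varphi(X_s,b_s)-q_I\cdot(X^c_t-X^c_s)\big|\le C\big(\TV_I(b)+|X_t-X_s|^2+\tau\big),
\]
where $\TV_I$ is the variation over $I$. Together with \eqref{eq:osc} and the induction hypothesis, this yields
\[
\sum_I\bigg|\frac{\mathsf G_{j-1}(I^+)-\mathsf G_{j-1}(I^-)}\tau-H_I\bigg|\prec\frac1\kappa.
\]
Also $\max_I|\widehat X(I^0)|\prec\sqrt\tau$ and $\max_I|\widehat X(I^0)-X^c(I^0)|\prec\tau$. Hence the entries of $\mathsf G_j(I)$ associated with $\varphi$ equal $3H_IX^c(I^0)$, up to errors whose absolute sum is $\prec\sqrt\tau/\kappa+\nu\sqrt\tau$. Define
\[
N_j(I)\coloneqq3H_IX^c(I^0)-3\bigg(\int_{I^0}S(X_t,b_t)\drm t\bigg)q_I.
\]
The variable $H_I-q_I\cdot X^c(I^0)$ is the sum of two terms. One is measurable at the left endpoint of $I^0$, and the other has zero conditional mean at its right endpoint. It follows that $\E[N_j(I)|\Fc_s]=0$. Moreover $\|N_j(I)\|_{\mathbb L^p}\le C_p\nu\tau$, as required. Finally, $3(\int_{I^0}S\,\drm t)q_I$ differs from $\int_IS\nabla_x\varphi\,\drm t$ by at most $C\tau(\TV_I(b)+\sup_{t\in I}|X_t-X_s|)$, and the sum of these errors is $\prec\tau/\kappa+\sqrt\tau$. This proves \eqref{eq:decomp}.

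\emph{Step 3: conclusion.} Let $\widehat G^k_t$ be the sum of $\mathsf G_k(I)$ over the cells of level $k$ inside $[0,t]$. Both $\nu s_k$ and $s_k/\kappa$ are at most $\kappa^{\eps_1}$, so the first assertion follows from Doob's inequality.

Suppose that $\beta>\beta_k+1$. Group the cells of level $k$ into blocks $I$ of equal length comparable to $\lambda$. Set $\widehat g^{\,k}\coloneqq\mathsf G_k(I)/|I|$ on $I$, and $0$ on the uncovered final interval, whose length tends to $0$. Over these blocks,
\[
\sum_I\E|N_k(I)|\le C\nu\sqrt\lambda\le C\kappa^{\eps_1/2},\qquad\sum_I|R_k(I)|\prec\kappa^{\eps_1}.
\]
The $\mathbb L^1$ distance in time between $g_k(X,b)$ and its block averages is $\prec\lambda/\kappa+\sqrt\lambda$. The second assertion follows.
\end{proof}

\subsection{Nested hedges}

The agent restores all the constraints up to order $k$ on a coarse grid. He restores those up to order $k-1$ on a finer grid, and so on. The finer corrections are more frequent but smaller, and we obtain the same bound on turnover at every level.

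\begin{proof}[Proof of Proposition \ref{prop:hedge}]
Choose $\eps_1>0$ with $(1-\eps_1)\beta_{k+1}>\beta$, and let $\lambda$ be an integer power of $1/2$ comparable to $\kappa^{1-\eps_1}$. For $0\le j\le k$, put $s_j\coloneqq\lambda^{2^{k-j}}$ and $\rho_j\coloneqq s_j^2/\lambda$, and let $\rho_{k+1}\coloneqq1$. Then
\[
\rho_j=s_j\rho_{j+1},\qquad s_j\le\rho_{j+1}.
\]
The grid of level $j$ has mesh $s_j^2$, and these grids are nested. Let $[t]_j$ be the last date of level $j$ not after $t$. Define
\[
Q^{k+1}_t\coloneqq\mathrm I_m,\qquad Q^j_t\coloneqq P_j(X_{[t]_j})Q^{j+1}_t,\qquad Q\coloneqq Q^0.
\]
Each $Q^j$ has norm at most $1$ and is constant between dates of level $j$. We show by descending induction that
\begin{equation}\label{eq:hedge}
\sup_t\|\Phi_j(X_t)Q^j_t\|\prec\rho_j,\qquad\TV(Q^j)\prec1/\lambda.
\end{equation}
This is clear for $j=k+1$. Assume it for $j+1$, and let $s$ be a date of level $j$. All the estimates below are uniform in $s$. By Assumption \ref{ass:affine}$(iii)$,
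\begin{equation}\label{eq:close}
\|Q^j_s-Q^{j+1}_s\|\le C\|\Phi_j(X_s)Q^{j+1}_s\|\prec\rho_{j+1}.
\end{equation}
Thus $\|\Phi_{j+1}(X_s)Q^j_s\|\prec\rho_{j+1}$, while $\Phi_j(X_s)Q^j_s=0$. For $s\le t\le s+s_j^2$, Taylor's formula and \eqref{eq:osc} give
\begin{equation}\label{eq:taylor}
\|\Phi_j(X_t)Q^j_s\|\le C|X_t-X_s|\,\|\Phi_{j+1}(X_s)Q^j_s\|+C|X_t-X_s|^2\prec s_j\rho_{j+1}=\rho_j.
\end{equation}
This is the first half of \eqref{eq:hedge}. At the next date $t=s+s_j^2$,
\[
Q^j_t-Q^j_s=P_j(X_t)\big(Q^{j+1}_t-Q^{j+1}_s\big)+\big(P_j(X_t)-P_j(X_s)\big)\big(Q^{j+1}_s-Q^j_s\big)+\big(P_j(X_t)-\mathrm I_m\big)Q^j_s.
\]
The last two terms are $\prec\rho_j$, by Lemma \ref{lem:geometry}, \eqref{eq:close} and \eqref{eq:taylor}. There are $s_j^{-2}$ dates and $\rho_js_j^{-2}=1/\lambda$, which gives the second half.

We deduce $\kappa\TV(Q)\prec\kappa^{\eps_1}$, and from \eqref{eq:close} that $\sup_t\|Q_t-P_k(X_t)\|\prec\lambda$. Finally, $\rho_0=\lambda^{\beta_{k+1}/2}$ is comparable to $n^{-(1-\eps_1)\beta_{k+1}/(2\beta)}$, and the last exponent is less than $-1/2$.
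\end{proof}

\subsection{Concealing a small change of variance}

The continuous path of the output would reveal the deviation. The agent therefore keeps a fictitious obedient path, which almost coincides with the true one at the sampling dates. This is a coupling by change of measure, of the kind used by Wang (2011) \cite{Wang}.

\begin{proof}[Proof of Proposition \ref{prop:conceal}]
Put $\rho\coloneqq n^{-1/2-\eps_0}$, and $\vartheta(t)\coloneqq ih-t+h^{2r}$ for $t\in((i-1)h,ih]$. Let $G$ solve
\[
\drm G_t=-\frac{G_t}{\vartheta(t)}\drm t+\big(\sigma(X_t+G_t,b_t)-\sigma(X_t,a_t)\big)\drm W_t,\quad G_0=0.
\]
The diffusion coefficient is at most $C(|G_t|+\rho)$, and $\vartheta\le2h$. For large $n$, the function $\psi(t)\coloneqq\E[|G_t|^2]$ therefore satisfies $\psi'\le-3\psi/(2\vartheta)+C_0\rho^2$, for a constant $C_0$. The function $2C_0\rho^2\vartheta$ satisfies this relation with equality between sampling dates, and jumps upwards just after them. Hence $\psi\le2C_0\rho^2\vartheta$, and
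\begin{equation}\label{eq:entropy}
\E\int_0^1\frac{|G_t|^2}{\vartheta(t)^2}\drm t+\sum_{i=0}^n\frac{\E[|G_{ih}|^2]}{h^{2r}}\le C\rho^2n\log n\longrightarrow0.
\end{equation}
Define
\[
X'\coloneqq X+G,\qquad\theta'\coloneqq\sigma(X',b)^{-1}\big(\mu(X',b)-\mu(X,a)+G/\vartheta\big),\qquad L'\coloneqq\mathcal E\bigg(\int_0^\cdot\theta'_t\cdot\drm W_t\bigg).
\]
By variation of constants, $G_t$ is the stochastic integral of a bounded process, so it has Gaussian tails uniformly in $t$. For fixed $n$, Novikov's condition thus holds on short intervals, and $L'$ is a martingale. Under $\Q\coloneqq L'_1\cdot\P$, with the Brownian motion $W-\int_0^\cdot\theta'_t\drm t$, the process $b$ is a plan with output $X'$.

By \eqref{eq:entropy}, $\E\int_0^1|\theta'_t-\theta_t|^2\drm t\to0$, so $L'_1-L_1\to0$ in probability. The variables $L_1$ are uniformly integrable, and hence $\E|L'_1-L_1|=2\E[(L_1-L'_1)^+]\to0$. In particular, events whose $\P$-probability tends to $0$ have the same property under $\Q$.

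Choose $\iota_n\to0$ with $\P[\kappa\TV(b)>\iota_n]\to0$, and freeze $b$ when its variation first exceeds $\iota_n/\kappa$. Under $\Q$, the frozen plan has adjustment cost at most $\iota_n+\kappa\ell_A$. With probability tending to $1$, its action is $b$ and its output is $X'$.

Given $\Fc_1$, the noisy observations of $X'$ and of $X$ are Gaussian vectors with the same covariance. Their laws are within total variation distance $h^{-r}(\sum_i|G_{ih}|^2)^{1/2}$, which tends to $0$ in probability by \eqref{eq:entropy}. Since the contracts are uniformly bounded, and $c$ is bounded and Lipschitz, the frozen plan gives the agent the announced payoff up to $o(1)$.
\end{proof}

\section{Examples}\label{sec:examples}

For $q\ge1$, let $H_q$ be the skew-symmetric $q\times q$ matrix with entries $1$ just above the diagonal, $-1$ just below it, and $0$ elsewhere. Let $(e_i)$ be the canonical basis. The matrix $\exp(xH_q)$ is orthogonal for every real $x$. For $j<q$, the rows $e_1^\top,e_1^\top H_q,\dots,e_1^\top H_q^j$ have the same span as $e_1^\top,\dots,e_{j+1}^\top$.

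\subsection{Every threshold is sharp}

Let $d=1$, $m\ge2$ and $x_0=\RA=0$, and let $A$ be the closed unit ball of $\R^m$. Writing $\alpha\coloneqq\exp(xH_m)a$, take
\[
S(x,a)=2+\alpha_1,\qquad\mu(x,a)=\alpha_m,\qquad c(x,a)=\tfrac12|a|^2,\qquad\UP(x,y)=x-\mathrm e^y.
\]
The principal is risk-neutral and the agent has logarithmic utility. For $j<m$, the set $B_j(x,a)$ consists of the actions with the same $\alpha_1,\dots,\alpha_{j+1}$ as $a$. Assumptions \ref{ass:standing} and \ref{ass:affine} hold, and the model is convex.

\begin{proposition}\label{prop:sharp}
In this model $V_{m-2}<V_{m-1}=V_{\rm FB}$. Hence the limiting value is $V_{\rm FB}$ for $\beta>2^m-2$, while $\overline V(\beta)\le V_{m-2}<V_{\rm FB}$ for $\beta<2^m-2$. In the latter case, no sequence approaches $V_{\rm FB}$ even if condition $(iv)$ of Definition \ref{def:feasible} is dropped.
\end{proposition}

\begin{proof}
For $j\ge m-1$ the sets $B_j$ are singletons, so $V_j=V_{\rm FB}$. Let $s\in(0,1)$ solve $s\mathrm e^{s^2/2}=1$. Put $y^\star\coloneqq s^2/2$ and $\Upsilon(y)\coloneqq\mathrm e^y-\mathrm e^{y^\star}(1+y-y^\star)\ge0$. For any bounded process \eqref{eq:Y}, a direct computation gives
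\begin{equation}\label{eq:loss}
s-\mathrm e^{y^\star}-\E[\UP(X_1,Y_1)]=\frac ys+\frac1{2s}\E\int_0^1|\alpha_t-se_m|^2\drm t+\E[\Upsilon(Y_1)].
\end{equation}
The right-hand side vanishes for $y=0$, $Z=0$ and $\alpha=se_m$. Thus $V_{\rm FB}=s-\mathrm e^{y^\star}$.

Suppose that $V_{m-2}=V_{\rm FB}$. Along a maximising sequence, \eqref{eq:loss} gives $y\to0$ and $\alpha\to se_m$ in $\mathbb L^2$. It also gives $Y_1\to y^\star$ in $\mathbb L^1$, because $\Upsilon$ is convex and vanishes only at $y^\star$. So the terminal value of the continuous martingale in \eqref{eq:Y} tends to $0$ in $\mathbb L^1$, and its quadratic variation tends to $0$ in probability.

On the other hand, $\Delta_{m-2}=0$ means that $\alpha_m$ is the projection of $Z$ onto an interval centred at $0$, so $|\alpha_m|\le|Z|$. As $S\ge1$, the quadratic variation is at least $\int_0^1\alpha_m^2\,\drm t\to s^2$. This is a contradiction. The statements on the limiting value now follow from Theorem \ref{thm:main}.

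Finally, \eqref{eq:loss} also holds with $Y_1$ replaced by $\xi_n(\widehat X)$, and $y$ by $J^n_{\rm A}(\xi_n,a^n)+\kappa\E[\TV(a^n)]$. If conditions $(i)$--$(iii)$ hold and the principal's payoff tends to $V_{\rm FB}$ along a subsequence, then $(iv)$ holds along that subsequence. For $\beta<2^m-2$, this contradicts the upper bound.
\end{proof}

\subsection{First best for generic volatilities}

\begin{proof}[Proof of Theorem \ref{thm:FB}]
$(i)$ Here $\Delta_k=0$, so $V_k=V_{\rm FB}$ and \eqref{eq:modulus} holds trivially. When $\beta>\beta_k+1$, Section \ref{sss:lower} makes no other use of Assumption \ref{ass:affine}, and gives $\underline V(\beta)\ge V_{\rm FB}$. The bound $\overline V(\beta)\le V_{\rm FB}$ follows from \eqref{eq:verification} and Lemma \ref{lem:equal}.

$(ii)$ We count dimensions, as in the embedding theorems of Sauer, Yorke and Casdagli (1991) \cite{SYC}. Let $\phi(x)^\top\coloneqq e_1^\top\exp(x_1H_{k+1})$. At every $x$, the vectors $\partial^j_{x_1}\phi(x)$, $0\le j\le k$, form a basis of $\R^{k+1}$. If injectivity fails for $\Theta$, there are $x$, $a$, $b$ and $i$ with $a_i\ne b_i$ and
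\[
\partial^j_{x_1}\big(S_{11}(x,a)-S_{11}(x,b)\big)+(a-b)^\top\Theta\,\partial^j_{x_1}\phi(x)=0,\quad0\le j\le k.
\]
These equations express the $i$-th row of $\Theta$ as a locally Lipschitz function of $(x,a,b)$ and the other rows. The bad matrices therefore lie in finitely many locally Lipschitz images of subsets of a space of dimension $d+2m+(m-1)(k+1)<m(k+1)$. They form a Lebesgue-null set.
\end{proof}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
We use Krylov's method of shaking the coefficients \cite{Kry}.

\emph{Step 1: penalisation.} Fix $w'\in(\widetilde V_k(M),w)$. Payoffs of elementary triples are bounded above. So, for $\Lambda$ large, every elementary triple satisfies
\begin{equation}\label{eq:penalised}
\text{payoff}-\Lambda\times\text{defect}\le w'.
\end{equation}
We extend this to triples $(y,a,Z)$ adapted to $W$, where $y\ge\RA$, $a$ is a step process on a deterministic grid, $Z$ is square-integrable, and $Y$ is given by \eqref{eq:Y}.

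Since $\sigma$ is invertible, induction over the steps shows that $X$ and $W$ generate the same completed filtration. The value of $a$ on step $j$ can thus be approximated in $\mathbb L^2$, within any $\eta_j>0$, by an $A$-valued Lipschitz function of finitely many earlier values of $X$. Let $l_j$ be its Lipschitz constant, and let $X'$ be the output of the resulting feedback. The $\mathbb L^2$ norm $\delta_j$ of $\sup|X'-X|$ up to the start of step $j$ satisfies
\[
\delta_{j+1}\le C(1+l_j)\delta_j+C\eta_j.
\]
Choosing the approximations from the last step to the first makes both the outputs and the actions arbitrarily close. As $X'$ also generates the filtration of $W$, we can then approximate $Z$ in $\mathbb L^2$ by elementary functionals of $X'$. Payoffs and defects converge by \eqref{eq:modulus}, so \eqref{eq:penalised} extends.

\emph{Step 2: the shaken problem.} Fix $\eps,\rho\in(0,1)$. A control is a finitely-valued step process $(a,q,e)$ on a deterministic grid of $[0,2]$, adapted to $W$, with $a\in A$, $q\in\R^d$ and $|e|\le\rho$. Starting from $(x,y)$, let
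\[
\drm X=\mu(X+e,a)\drm s+\sigma(X+e,a)\drm W,\qquad\drm Y=c(X+e,a)\drm s+q\cdot\drm W.
\]
Define
\[
\Gamma(x,y)\coloneqq\UP(x,\Pi_My)-\Lambda d_M(y),\qquad\ell(x,a,q)\coloneqq\Lambda\Delta_k\big(x,\sigma(x,a)^{-1}q,a\big)+\eps|q|^2,
\]
and, for $t\in[-1,1]$,
\[
u_\rho(t,x,y)\coloneqq\sup_{(a,q,e)}\E\bigg[\Gamma(X_{1-t},Y_{1-t})-\int_0^{1-t}\ell(X_s+e_s,a_s,q_s)\drm s\bigg].
\]
This is a supremum of continuous functions. The difference $u_\rho-\Gamma$ is bounded: take $q=0$ for the lower bound, and apply Jensen's inequality to $d_M$ for the upper bound. The choice $q=0$ also gives $u_\rho(t,\cdot)\ge\Gamma-C\sqrt{1-t}$, with $C$ independent of $\rho$.

For a constant control and $s\le1-t$, we have
\begin{equation}\label{eq:DPP}
u_\rho(t,x,y)\ge\E\bigg[u_\rho(t+s,X_s,Y_s)-\int_0^s\ell(X_{s'}+e,a,q)\drm s'\bigg].
\end{equation}
Indeed, by the Lindel\"of property, $u_\rho(t+s,\cdot)$ is the supremum of the rewards of a countable family of controls. At time $s$, switch to the best of the first $i$ of them, and let $i\to\infty$.

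Next let $y\ge\RA$ and $0\le t',|x'|,|y'|\le\rho$, and take a control started from $(-t',x_0-x',y-y')$. With $\varsigma\coloneqq1+t'$, put $W'_s\coloneqq\varsigma^{-1/2}W_{\varsigma s}$ and $a'_s\coloneqq a_{\varsigma s}$. Let $X'$ be the output of this plan, let $Z'_s\coloneqq\varsigma^{1/2}\sigma(X'_s,a'_s)^{-1}q_{\varsigma s}$, and define $Y'$ by \eqref{eq:Y}. The martingale parts of $Y'_s$ and $Y_{\varsigma s}$ coincide, and Gronwall's lemma gives
\[
\E\Big[\sup_{s\le1}|X'_s-X_{\varsigma s}|^2+|Y'_1-Y_\varsigma|^2\Big]\le C\rho^2.
\]
By \eqref{eq:modulus}, passing to the primed system increases the running penalty $\Lambda\Delta_k$ by at most
\[
\Lambda(1+|q_{\varsigma s}|)\,\omega'\big(\rho+|X'_s-X_{\varsigma s}|\big),
\]
for a bounded modulus $\omega'$. By Young's inequality, the expected integral of this term is at most $\eps\E\int_0^\varsigma|q_s|^2\drm s+o(1)$ as $\rho\to0$, uniformly in the control. For small $\rho$, \eqref{eq:penalised} therefore gives $u_\rho(-t',x_0-x',y-y')\le w'+\eps$.

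\emph{Step 3: smoothing.} Let $\tilde u$ be the convolution of $u_\rho$ with a smooth probability density supported in $\{0<t'<\rho,\ |x'|<\rho,\ |y'|<\rho\}$. Since $\Gamma$ is Lipschitz and $u_\rho-\Gamma$ is bounded, the derivatives of $\tilde u$ of positive order are bounded. For small $\rho$,
\[
\tilde u(0,x_0,y)\le w'+\eps\ \text{ for }y\ge\RA,\qquad\tilde u(1,x,y)\ge\UP(x,y)-\eps\ \text{ for }|y|\le M.
\]
If $(X,Y)$ corresponds to the constant control $(a,q,0)$, then $(X-x',Y-y')$ corresponds to $(a,q,x')$. Integrating \eqref{eq:DPP} against the density shows that $\tilde u$ satisfies \eqref{eq:DPP} with $e=0$. Divide by $s$, let $s\to0$, and take $q=\sigma(x,a)z$. This gives
\[
\Lc^{a,z}\tilde u\le\Lambda\Delta_k(x,z,a)+\eps\,z\cdot S(x,a)z.
\]
Letting $|z|\to\infty$ shows that $\tilde u_{yy}\le2\eps$. Put $C_1\coloneqq1+M^2+2M_1\|c\|_\infty$. The function $u\coloneqq\tilde u-\eps y^2+C_1\eps(2-t)$ has all the required properties, provided that $(1+2C_1)\eps\le w-w'$.
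\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:equal}]
Applying \eqref{eq:verification} to any system admissible for $V_k$ shows that $V_k\le\sup_M\widetilde V_k(M)$. For the converse, we make approximate incentives exact by giving the agent a small share of the principal's payoff, as in \cite{MP,DRT}.

Take an elementary triple with defect at most $\eps<1$. Work under its obedient plan $a$, in the filtration of $W$, which is also that of $X$. Define
\[
\pi\coloneqq\Pi_{\eps^{-1/8}}\UP\big(X_1,\xi^\eps(X)\big),\qquad\chi\coloneqq\xi^\eps(X)+\eps^{1/4}\pi+C_2\eps^{1/8}.
\]
By \eqref{eq:ideal}, we can choose $C_2$, independent of the triple, so that $\E[\chi-\int_0^1c(X_t,a_t)\drm t]\ge y\ge\RA$. The backward equation
\[
\drm Y_t=-F_k(X_t,Z_t,a_t)\drm t+Z_t\cdot\drm X_t,\quad Y_1=\chi,
\]
has a bounded terminal value and a generator that is Lipschitz in $Z$. It therefore has a square-integrable solution \cite{PP}.

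Select measurably $b_t\in B_k(X_t,a_t)$ attaining $F_k(X_t,Z_t,a_t)$. Since $S(X,b)=S(X,a)$, Girsanov's theorem gives a measure $\Q$ under which $b$ is a plan with output $X$. Under $\Q$, the process $Y$ has the form \eqref{eq:Y} and is bounded, and $\Delta_k(X,Z,b)=0$. As $F_k\ge f$,
\begin{equation}\label{eq:best}
Y_0=\E^\Q\bigg[\chi-\int_0^1c(X_t,b_t)\drm t\bigg]\ge\E\bigg[\chi-\int_0^1c(X_t,a_t)\drm t\bigg]\ge\RA.
\end{equation}
Hence $V_k\ge\E^\Q[\UP(X_1,\chi)]$.

Now apply \eqref{eq:martingale} under $\Q$, stopped when $|\Yc|$ reaches $M_1$ or $\Dc$ reaches $\sqrt\eps$. If this happens by time $1$, then $\xi^\eps(X)=-M_2$. Since $b_t\in B_k(X_t,a_t)$, we obtain
\[
\E^\Q\bigg[\xi^\eps(X)-\int_0^1c(X_t,b_t)\drm t\bigg]\le y+\sqrt\eps\le\E\bigg[\xi^\eps(X)-\int_0^1c(X_t,a_t)\drm t\bigg]+C\sqrt\eps.
\]
Comparing with \eqref{eq:best} gives $\E^\Q[\pi]\ge\E[\pi]-C\eps^{1/4}$. The second moment of $X_1$ is bounded over all plans, so the truncation in $\pi$ changes expectations by at most $C\eps^{1/8}$. Also $|\chi-\xi^\eps(X)|\le C\eps^{1/8}$. By \eqref{eq:ideal}, $V_k$ is therefore at least the payoff of the triple minus $C\eps^{1/8}$. Letting $\eps\to0$ gives $V_k\ge\widetilde V_k(M)$.
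\end{proof}

\end{document}
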